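\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[english]{babel}
\usepackage{times}
\usepackage[T1]{fontenc}

\newtheorem{thm}{\bf{Theorem}}[section]
\newtheorem{lem}[thm]{\bf{Lemma}}
\newtheorem{df}[thm]{\bf{Definition}}
\newtheorem{cor}[thm]{\bf{Corollary}}
\newtheorem{rem}[thm]{\bf{Remark}}
\newtheorem{prop}[thm]{\bf{Proposition}}

\numberwithin{equation}{section}

\newcommand{\dom}{\operatorname{dom}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\intr}{\operatorname{int}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\ve}{\mathbf{e}}

\begin{document}
\title{Sharp Stability of the NC-Proximal Average\\ on the Closed Simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}
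\maketitle

\begin{abstract}
The NC-proximal average interpolates between $m$ proper, lsc, prox-bounded functions as a weight moves over a simplex. Hare and Planiden proved that it is stable away from the vertices, under Lipschitz conditions on the proximal mappings. We remove all of those conditions, show that the average is $\Cc^{1+}$ jointly in the point and the weight, and extend the theory to the vertices. Near a vertex the average is jointly $\Cc^{1,\alpha}$ exactly when the corresponding proximal hull is $\Cc^{1,\alpha}$. Where that hull is merely locally finite, the gradient is still Lipschitz in the weight for the $L^1$ norm, and the average is $W^{2,p}$ for all $p<m$. No interpolation method can improve this range. When the other functions have locally Lipschitz proximal mappings, the average is $W^{2,m}$ exactly when the Hessian of the hull is in $L\log L$, and $W^{2,p}$ with $p>m$ exactly when the hull is $W^{2,p-m+1}$. We finish with examples showing that the results are sharp.
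\end{abstract}

\section{Introduction}\label{intro}
In 2009, Hare \cite{proxave} adapted the proximal average of convex analysis \cite{proxbas,howto} to a pair of nonconvex functions. Hare and Planiden \cite{multi} later allowed any finite number of proper, lsc, prox-bounded functions $f_1,\ldots,f_m$ on $\R^n$. Write
$$e_rf(x):=\inf_y\left\{f(y)+\frac r2|y-x|^2\right\}$$
for the \emph{Moreau envelope}, and $P_rf(x)$ for the set of minimizers, so that $P_rf$ is the \emph{proximal mapping}. Their \emph{NC-proximal average} is
\begin{equation}\label{eq:def}
PA_r(x,\lambda):=-e_{r+\delta(\lambda)}\left(-\sum_{i=1}^m\lambda_ie_rf_i\right)(x).
\end{equation}
Here $\lambda$ ranges over the unit simplex $\Lambda\subset\R^m$, whose vertices we denote by $\ve_1,\ldots,\ve_m$. The function $\delta$ vanishes at the vertices and is positive elsewhere, a typical choice being $\delta(\lambda)=\sum_{i<j}\lambda_i\lambda_j$.

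The main result of \cite{multi}, which extends \cite[Thm 4.6]{proxave}, is a stability theorem. It assumes that $r$ exceeds the thresholds of prox-boundedness and a further constant defined by a coderivative inequality, that every $P_rf_i$ is single-valued and Lipschitz, and that
\begin{equation}\label{eq:old}
\Lip\left(\sum_{i=1}^m\lambda_iP_rf_i-I\right)\leq1.
\end{equation}
For $\delta(\bar\lambda)>0$, it concludes that $PA_r(\cdot,\bar\lambda)$ is $\Cc^{1+}$ and that $PA_r$ and $\nabla_xPA_r$ are locally Lipschitz in $\lambda$ near $\bar\lambda$. This leaves two gaps. First, single-valuedness of $P_rf_i$ already forces $f_i+\frac r2|\cdot|^2$ to be convex \cite[Prop 4.6]{cwp}, which rules out the $\ell_0$ function and the indicator of every nonconvex closed set. Second, no stability is asserted at the vertices, where the average is meant to reproduce the data.

Several related results are known. The average with $\delta\equiv0$ is used in \cite{yu} and studied for two functions by Chen, Wang, and Planiden \cite{cwp}, who prove epi-continuity in the weight and show that differentiability in $x$ is inherited from either function. For fixed $\lambda$ with $\delta(\lambda)>0$, formula \eqref{eq:def} is a double envelope of the type introduced by Lasry and Lions, so its $\Cc^{1+}$ regularity in $x$ is classical \cite{attaze,lasry,simoes}. Up to rescaling, \eqref{eq:def} is also a multi-time Hopf formula in the sense of Lions and Rochet \cite{lionsrochet}. Under coercivity and strict convexity assumptions, Darbon and Meng \cite{darbon} record that such formulas are $\Cc^1$ for positive times, and they study limits of the gradient along sequences of times tending to zero.

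We close both gaps, with the following results.
\begin{enumerate}
\item The conclusions of the stability theorem of \cite{multi} hold for all proper, lsc, prox-bounded $f_i$ and every $r$ above their thresholds, and they hold jointly in $(x,\lambda)$. More generally, at any weight $\bar\lambda$, vertex or not, $PA_r$ is jointly $\Cc^{1,\alpha}$ near $(\bar x,\bar\lambda)$ if and only if the single function $PA_r(\cdot,\bar\lambda)$ is $\Cc^{1,\alpha}$ near $\bar x$ (Theorem \ref{main}).
\item With no smoothness of the data, $\nabla_xPA_r$ satisfies a sharp $L^p$ estimate in $\lambda$ up to the vertices. For $p=1$ it is a Lipschitz estimate (Theorem \ref{lp}).
\item Up to the vertices, $PA_r$ is jointly $W^{2,p}$ for all $p<m$. For $p\geq m$ we find the exact condition on the function at the vertex, provided that the other functions have locally Lipschitz proximal mappings (Theorem \ref{sob}).
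\end{enumerate}
To our knowledge these statements are new, apart from the classical regularity just described.

\begin{rem}
We assume throughout that $\delta:\Lambda\to[0,\infty)$ is Lipschitz, and we state any further requirement where it is used. In particular, joint $\Cc^{1,\alpha}$ regularity calls for $\delta\in\Cc^{1,\alpha}$. The proof in \cite{multi} uses $\delta\in\Cc^2$, and Section \ref{example} shows that our two requirements cannot be weakened. Since $\delta\equiv0$ is allowed, Theorems \ref{main} and \ref{lp} also cover the convex proximal average and the average of \cite{cwp}.
\end{rem}

Section \ref{prelim} fixes notation and writes $PA_r$ as a conjugate. Section \ref{subgrad} develops the estimates on subgradients that drive the proofs, and Section \ref{stab} contains the stability theorems. Section \ref{example} tests them against examples.

\section{Preliminaries}\label{prelim}
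We write $q(x)=|x|^2$, $B(x,\rho)$ for an open ball, $g^*$ for the Fenchel conjugate, and $\partial$ for the convex subdifferential. The symbol $|\cdot|$ also denotes the operator norm of a matrix and the Lebesgue measure of a set. The positive constants $c$ and $C$ may change from line to line.

\begin{df}
The \emph{threshold} of a proper function $f$ is the infimum of those $r>0$ for which $e_rf\not\equiv-\infty$, and $f$ is \emph{prox-bounded} when such $r$ exist. For $r$ above the threshold, the \emph{proximal hull} of $f$ is $(f+\frac r2q)^{**}-\frac r2q$.
\end{df}

From now on $m\geq2$, the functions $f_1,\ldots,f_m:\R^n\to\R\cup\{\infty\}$ are proper, lsc, and prox-bounded, and $r$ is larger than each of their thresholds. The proximal hull of $f_i$ is denoted by $h_i$. It equals $f_i$ if and only if $f_i+\frac r2q$ is convex.

We identify $\Lambda$ with a solid simplex in $\R^{m-1}$ by dropping a coordinate. Neighborhoods and derivatives are taken relative to $\R^n\times\Lambda$.

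\begin{df}
For $\alpha\in(0,1]$, a function is $\Cc^{1,\alpha}$ if it is finite and differentiable, with a locally $\alpha$-H\"older gradient. We set $\Cc^{1,0}:=\Cc^1$ and $\Cc^{1+}:=\Cc^{1,1}$, and ``$0$-H\"older'' means continuous. A function is $W^{2,p}$ \emph{near} a point if it belongs to that Sobolev space on the interior of some neighborhood of the point. A function $g$ is $W^{2,L\log L}$ near a point if it is $W^{2,1}$ there and $|D^2g|\log^+|D^2g|$ is integrable there.
\end{df}

Define
$$\psi_0:=\tfrac12q,\qquad\psi_i:=\tfrac12q-\tfrac1re_rf_i=\left(\tfrac1rf_i+\tfrac12q\right)^*\quad(1\leq i\leq m).$$
These functions are convex and finite \cite[Thm 1.25]{rockwets}, so each $e_rf_i$ is locally Lipschitz. For $i\geq1$ we have $\partial\psi_i=\conv P_rf_i$ \cite[Lem 3.1]{cwp} and $h_i=r(\psi_i^*-\frac12q)$. Next put
$$s(\lambda):=r+\delta(\lambda),\qquad\mu_0(\lambda):=\frac{\delta(\lambda)}{s(\lambda)},\qquad\mu_i(\lambda):=\frac{r\lambda_i}{s(\lambda)}\quad(1\leq i\leq m).$$
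The weights $\mu_0,\ldots,\mu_m$ are nonnegative, sum to one, and are Lipschitz in $\lambda$. Finally, let
$$\Psi_\lambda:=\sum_{i=0}^m\mu_i(\lambda)\psi_i,\qquad u_\lambda:=\Psi_\lambda^*.$$
The next proposition is the usual conjugate form of a double envelope; compare \cite[Ex 11.26]{rockwets} and \cite[Thm 5.1]{cwp}.

\begin{prop}\label{conj}
For all $(x,\lambda)\in\R^n\times\Lambda$,
\begin{equation}\label{eq:conj}
PA_r(x,\lambda)=s(\lambda)\left(u_\lambda(x)-\tfrac12q(x)\right),
\end{equation}
and
\begin{equation}\label{eq:sub}
y\in\partial u_\lambda(x)\iff x=\sum_{i=0}^m\mu_i(\lambda)z_i\ \text{ for some }z_i\in\partial\psi_i(y).
\end{equation}
If $\delta(\lambda)>0$, then $u_\lambda$ is finite and differentiable, and $\nabla u_\lambda$ is Lipschitz on $\R^n$ with constant $1/\mu_0(\lambda)$. If $\delta(\ve_i)=0$, then $PA_r(\cdot,\ve_i)=h_i$.
\end{prop}
\textbf{Proof:} By definition, $PA_r(x,\lambda)$ is the supremum over $y$ of
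\begin{equation}\label{eq:H}
\begin{aligned}
H(y,x,\lambda)&:=\sum_{i=1}^m\lambda_ie_rf_i(y)-\frac{s(\lambda)}2|y-x|^2\\
&\phantom{:}=s(\lambda)\left(\langle x,y\rangle-\Psi_\lambda(y)-\tfrac12q(x)\right),
\end{aligned}
\end{equation}
which gives \eqref{eq:conj}. The relation $y\in\partial u_\lambda(x)$ is equivalent to $x\in\partial\Psi_\lambda(y)$, so \eqref{eq:sub} is the sum rule for finite convex functions. If $\delta(\lambda)>0$, then $\Psi_\lambda$ is strongly convex with modulus $\mu_0(\lambda)$, and its conjugate has the stated smoothness \cite[Prop 12.60]{rockwets}. If $\delta(\ve_i)=0$, then $s(\ve_i)=r$ and $u_{\ve_i}=\psi_i^*$.\qed\medskip

Local regularity can only be expected on the set
$$\Omega:=\{(x,\lambda):x\in\intr\dom PA_r(\cdot,\lambda)\}.$$
When $\delta$ vanishes exactly at the vertices, $\Omega$ omits only the pairs $(x,\ve_i)$ with $x\notin\intr\dom h_i$. If in addition all $f_i$ are finite, then $\Omega=\R^n\times\Lambda$.

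\section{Subgradient Oscillation}\label{subgrad}
We first show that a change of weight moves the graph of $\partial u_\lambda$ horizontally, and at bounded speed. This reduces stability in $\lambda$ to the oscillation of subgradients in $x$, which occupies the rest of the section.

Fix $\bar\lambda\in\Lambda$ and $\theta\in(0,1)$. For all $\lambda$ close enough to $\bar\lambda$ we have $\mu_i(\lambda)\geq\theta\mu_i(\bar\lambda)$ for every $i$, and therefore
\begin{equation}\label{eq:split}
\Psi_\lambda=\theta\Psi_{\bar\lambda}+(1-\theta)\Phi_\lambda,\qquad\Phi_\lambda\in\conv\{\psi_0,\ldots,\psi_m\}.
\end{equation}

\begin{lem}\label{move}
Let $(\bar x,\bar\lambda)\in\Omega$. There are $a_0,R,L>0$ and a neighborhood $V$ of $\bar\lambda$ such that $PA_r$ is finite and Lipschitz on $B(\bar x,a_0)\times V$, and for every $(x,\lambda)$ in this set:
\begin{enumerate}
\item $\partial u_\lambda(x)$ is nonempty, and its elements have norm at most $R$;
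\item if $y\in\partial u_\lambda(x)$ and $\lambda'\in\Lambda$, then $y\in\partial u_{\lambda'}(x')$ for some $x'$ with $|x'-x|\leq L|\lambda'-\lambda|$.
\end{enumerate}
\end{lem}
\textbf{Proof:} There are $\eta,\beta>0$ such that $u_{\bar\lambda}\leq\beta$ on $B(\bar x,\eta)$. Hence
$$\Psi_{\bar\lambda}(y)\geq\langle\bar x,y\rangle+\eta|y|-\beta.$$
Each $\psi_i$ has an affine minorant, so after increasing $\beta$ we also have $\psi_i(y)\geq\langle\bar x,y\rangle-\beta|y|-\beta$ for all $i$. Choose $\theta\in(0,1)$ with $\theta\eta-(1-\theta)\beta\geq\eta/2$, choose $V$ so that \eqref{eq:split} holds, and put $a_0=\eta/4$. On $B(\bar x,a_0)\times V$ we obtain
$$\Psi_\lambda(y)-\langle x,y\rangle\geq\frac\eta4|y|-\beta\quad\text{for all }y.$$
At $y=0$ the left side is at most $\max_i\psi_i(0)$. Its minimizers, which form the set $\partial u_\lambda(x)$, therefore exist and satisfy a uniform bound $|y|\leq R$. This proves Part 1. It also shows that
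$$u_\lambda(x)=\max_{|y|\leq R}\{\langle x,y\rangle-\Psi_\lambda(y)\}$$
is a maximum of uniformly Lipschitz functions of $(x,\lambda)$. By \eqref{eq:conj}, $PA_r$ is Lipschitz on $B(\bar x,a_0)\times V$.

For Part 2, let
\begin{equation}\label{eq:S}
S:=\sup\{|z|:z\in\partial\psi_i(y),\ |y|\leq R,\ 0\leq i\leq m\},
\end{equation}
which is finite because the $\psi_i$ are finite and convex. Take $z_i$ as in \eqref{eq:sub} and set $x'=\sum_i\mu_i(\lambda')z_i$. Then $y\in\partial u_{\lambda'}(x')$ by \eqref{eq:sub}, and
$$|x'-x|\leq S\sum_{i=0}^m|\mu_i(\lambda')-\mu_i(\lambda)|.$$
The claim follows because the $\mu_i$ are Lipschitz.\qed\medskip

For a convex function $g$, define
$$\osc_g(z,\rho):=\diam\partial g(B(z,\rho)).$$
On $\intr\dom g$, the distributional Hessian $D^2g$ is a positive semidefinite matrix of measures \cite[Ch 6]{evans}. Its total variation is therefore comparable to its trace $\Delta g$. The first inequality below, with a different radius, and its derivation from the Poincar\'e inequality are taken from Carlier, Delalande, and M\'erigot \cite[Sec 2]{cdm}.

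\begin{lem}\label{osc}
Let $g$ be convex and finite on a neighborhood of the closure of $B(z,2\rho)$. Then, with $C$ depending only on $n$,
\begin{align}
\osc_g(z,\rho)&\leq C\rho^{1-n}\,\Delta g(B(z,2\rho)),\label{eq:osc1}\\
\Delta g(B(z,\rho))&\leq C\rho^{n-1}\osc_g(z,2\rho).\label{eq:osc2}
\end{align}
\end{lem}
\textbf{Proof:} Subtracting a linear function, assume that $\nabla g$ has mean zero on $B(z,2\rho)$. Let $w\in B(z,\rho)$ and $y\in\partial g(w)$. By monotonicity, $|\nabla g(w')|\geq|y|/2$ for almost every $w'\in B(w,\rho)$ such that $\langle y,w'-w\rangle\geq\frac12|y||w'-w|$. These points form a set of measure at least $c\rho^n$. The Poincar\'e inequality for functions of bounded variation \cite[Ch 5]{evans} now gives
$$|y|\leq C\rho^{-n}\int_{B(z,2\rho)}|\nabla g|\leq C\rho^{1-n}\Delta g(B(z,2\rho)),$$
which proves \eqref{eq:osc1}.

For \eqref{eq:osc2}, take a smooth $\chi\geq0$ with compact support in $B(z,2\rho)$, equal to $1$ on $B(z,\rho)$, and with $|\nabla\chi|\leq C/\rho$. Then $\Delta g(B(z,\rho))\leq-\int\langle\nabla\chi,\nabla g\rangle$. By our normalization, $|\nabla g|\leq\osc_g(z,2\rho)$ almost everywhere on $B(z,2\rho)$, and the result follows.\qed\medskip

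For the next two statements, let $g$ be convex and finite on $B(\bar x,a_0)$, with all subgradients there of norm at most $R$. Put $\rho_0=a_0/8$. For $z\in B(\bar x,2\rho_0)$ and $0<a\leq2\rho_0$, define
\begin{equation}\label{eq:N}
N(z):=\sup_{0<\rho\leq\rho_0}\frac{\osc_g(z,\rho)}\rho,\qquad E(a,M):=\{z\in B(\bar x,a):N(z)>M\}.
\end{equation}
Since the balls are open, $N$ is lsc.

\begin{lem}\label{cover}
Let $0<a\leq\rho_0$, $M\geq20R/a$, and $\gamma\geq1$. There are at most countably many points $z_k\in E(a,M)$ and radii $0<\rho_k\leq2R/M$ such that
\begin{enumerate}
\item $\osc_g(z_k,\rho_k)>M\rho_k$ and $\osc_g(z_k,10\rho_k)\leq10M\rho_k$;
\item the balls $B(z_k,\gamma\rho_k)$ are disjoint, and the balls $B(z_k,5\gamma\rho_k)$ cover $E(a,M)$;
\item $\sum_k|B(z_k,\rho_k)|\leq|E(2a,M/2)|$.
\end{enumerate}
\end{lem}
\textbf{Proof:} For $z\in E(a,M)$, the set of $\rho\in(0,\rho_0]$ with $\osc_g(z,\rho)>M\rho$ is nonempty and is bounded by $2R/M\leq a/10$. Choose an element $\rho_z$ larger than half its supremum. Then $10\rho_z\leq\rho_0$, and $10\rho_z$ is not in the set. Applying the Vitali covering lemma to the balls $B(z,\gamma\rho_z)$ gives Parts 1 and 2. If $w\in B(z_k,\rho_k)$, then $w\in B(\bar x,2a)$ and $B(z_k,\rho_k)\subset B(w,2\rho_k)$, so $N(w)>M/2$. Part 3 follows by disjointness.\qed\medskip

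The following proposition adapts to $N$ the argument of Stein \cite{steinlog} for the Hardy--Littlewood maximal function.

\begin{prop}\label{maximal}
The function $N$ is integrable near $\bar x$ if and only if $g$ is $W^{2,L\log L}$ near $\bar x$. For $1<\sigma<\infty$, the function $N^\sigma$ is integrable near $\bar x$ if and only if $g$ is $W^{2,\sigma}$ near $\bar x$.
\end{prop}
\textbf{Proof:} The conditions on $g$ say that, near $\bar x$, the measure $\Delta g$ has a density $\varphi$ in $L\log L$ or in $L^\sigma$, respectively. Suppose that this holds on $B(\bar x,3a)$ with $a\leq\rho_0$, and extend $\varphi$ by zero. Using \eqref{eq:osc1} for radii up to $a$, we get
$$N\leq2R/a+C\mathcal M\varphi\quad\text{on }B(\bar x,a),$$
where $\mathcal M$ is the Hardy--Littlewood maximal operator. This operator preserves $L^\sigma$ for $\sigma>1$, and it maps compactly supported functions of class $L\log L$ into $L^1_{\rm loc}$ \cite[Ch I]{steinbook}. So $N$ has the required integrability.

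Conversely, let $N\in L^\sigma(B(\bar x,2a))$ with $\sigma\geq1$ and $a\leq\rho_0$. For $M\geq M_0:=20R/a$, Lemma \ref{cover} with $\gamma=1$ and \eqref{eq:osc2} give
$$\Delta g(E(a,M))\leq\sum_k\Delta g(B(z_k,5\rho_k))\leq CM\sum_k\rho_k^n\leq CM|E(2a,M/2)|.$$
Divide by $M$ and integrate over $M\geq M_0$ to obtain
\begin{equation}\label{eq:log}
\int_{B(\bar x,a)}\log^+(N/M_0)\,d(\Delta g)\leq C\int_{B(\bar x,2a)}N<\infty.
\end{equation}
By \eqref{eq:osc2}, we also have
$$\limsup_{\rho\downarrow0}\frac{\Delta g(B(z,\rho))}{|B(z,\rho)|}\leq CN(z).$$
The left side is infinite almost everywhere with respect to the singular part of $\Delta g$. By \eqref{eq:log}, that part vanishes on $B(\bar x,a)$. The density then satisfies $\varphi\leq CN$ almost everywhere. Hence $\varphi\in L^\sigma$, and $\varphi\log^+\varphi$ is integrable by \eqref{eq:log}.\qed

\section{Stability}\label{stab}
We now turn to $PA_r$ itself. Wherever the gradient exists, we write $Y(x,\lambda):=\nabla u_\lambda(x)$, so that
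\begin{equation}\label{eq:gradx}
\nabla_xPA_r(x,\lambda)=s(\lambda)(Y(x,\lambda)-x).
\end{equation}
The standard envelope argument shows that $Y$ also determines the derivative in $\lambda$.

\begin{lem}\label{env}
Suppose that $\delta\in\Cc^1$ and that $Y$ exists and is continuous on a relatively open set $W\subset\Omega$. Then $PA_r$ is $\Cc^1$ on $W$, and for $d\in\R^m$ with $\sum_id_i=0$,
\begin{equation}\label{eq:gradl}
D_\lambda PA_r(x,\lambda)d=\sum_{i=1}^md_i\,e_rf_i(Y(x,\lambda))-\tfrac12|Y(x,\lambda)-x|^2\,D\delta(\lambda)d.
\end{equation}
\end{lem}
\textbf{Proof:} For $w=(x,\lambda)\in W$, the point $Y(w)$ maximizes the function $H(\cdot,w)$ of \eqref{eq:H}. Hence, for $w'\in W$,
\begin{align*}
H(Y(w),w')-H(Y(w),w)&\leq PA_r(w')-PA_r(w)\\
&\leq H(Y(w'),w')-H(Y(w'),w).
\end{align*}
The derivative $D_wH$ is continuous in $(y,w)$, so both bounds equal $D_wH(Y(w),w)(w'-w)+o(|w'-w|)$.\qed

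\begin{thm}\textbf{[Joint stability of $PA_r$]}\label{main}
Let $f_1,\ldots,f_m$ be proper, lsc, and prox-bounded, let $r$ exceed their thresholds, and let $\delta\geq0$ be Lipschitz. Fix $(\bar x,\bar\lambda)\in\R^n\times\Lambda$ and $\alpha\in[0,1]$.
\begin{enumerate}
\item $PA_r$ is finite and jointly Lipschitz near $(\bar x,\bar\lambda)$ if and only if $PA_r(\cdot,\bar\lambda)$ is finite near $\bar x$.
\item $\nabla_xPA_r$ exists and is jointly $\alpha$-H\"older near $(\bar x,\bar\lambda)$ if and only if $PA_r(\cdot,\bar\lambda)$ is $\Cc^{1,\alpha}$ near $\bar x$. If $\delta\in\Cc^{1,\alpha}$, these conditions hold if and only if $PA_r$ is jointly $\Cc^{1,\alpha}$ near $(\bar x,\bar\lambda)$.
\item If $\delta(\bar\lambda)>0$, then $\nabla_xPA_r(\cdot,\bar\lambda)$ is Lipschitz on $\R^n$, and both $PA_r$ and $\nabla_xPA_r$ are jointly Lipschitz near $(\bar x,\bar\lambda)$. If also $\delta\in\Cc^{1+}$, then $PA_r$ is jointly $\Cc^{1+}$ there.
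\end{enumerate}
If $\bar\lambda=\ve_i$ and $\delta(\ve_i)=0$, the function $PA_r(\cdot,\bar\lambda)$ in Parts 1 and 2 is $h_i$.
\end{thm}
\textbf{Proof:} Part 1 follows from Lemma \ref{move}. The last sentence is contained in Proposition \ref{conj}, and Part 3 follows from that proposition together with Parts 1 and 2. In Part 2, each joint property implies the property of $PA_r(\cdot,\bar\lambda)$ by restriction. It remains to prove the converse.

Let $u_{\bar\lambda}$ be $\Cc^{1,\alpha}$ near $\bar x$. Take $a_0,R,L,V$ from Lemma \ref{move} and $S$ from \eqref{eq:S}. Choose $a\leq a_0/4$ such that $\nabla u_{\bar\lambda}$ has a nondecreasing modulus of continuity $\omega$ on $B(\bar x,4a)$, with $\omega(\rho)=C\rho^\alpha$ if $\alpha>0$. Choose $\theta\in[\frac12,1)$ with $2S(1-\theta)\leq a$, and shrink $V$ so that \eqref{eq:split} holds for this $\theta$.

We first transfer the modulus to $u_\lambda$, by the familiar principle that an infimal convolution inherits upper Taylor bounds from either term. Let $\lambda\in V$, $x\in B(\bar x,a)$, and $y\in\partial u_\lambda(x)$. By \eqref{eq:split},
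$$x=\theta z+(1-\theta)w\quad\text{with }z\in\partial\Psi_{\bar\lambda}(y),\ w\in\partial\Phi_\lambda(y).$$
Since $|z|,|w|\leq S$, we have $|z-x|\leq a$, and so $y=\nabla u_{\bar\lambda}(z)$. The definition of the conjugate gives
$$u_\lambda(x+\xi)\leq\theta u_{\bar\lambda}(z+\xi/\theta)+(1-\theta)\Phi_\lambda^*(w).$$
Equality holds at $\xi=0$, where all three suprema are attained at $y$. For $|\xi|\leq a$ we have $z+\xi/\theta\in B(\bar x,4a)$, and hence
\begin{equation}\label{eq:taylor}
0\leq u_\lambda(x+\xi)-u_\lambda(x)-\langle y,\xi\rangle\leq|\xi|\,\omega(2|\xi|).
\end{equation}
In particular, $u_\lambda$ is differentiable on $B(\bar x,a)$.

Now let $x,x'\in B(\bar x,a/4)$ and $\rho=|x-x'|>0$, and let $v\geq0$ be $u_\lambda$ minus its tangent affine function at $x$. For any unit vector $\zeta$, convexity and \eqref{eq:taylor} give
$$\rho\langle Y(x',\lambda)-Y(x,\lambda),\zeta\rangle\leq v(x'+\rho\zeta)-v(x')\leq2\rho\,\omega(4\rho).$$
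Thus $|Y(x',\lambda)-Y(x,\lambda)|\leq2\omega(4|x'-x|)$ on $B(\bar x,a/4)$, for every $\lambda\in V$.

Finally, shrink $V$ so that $L\diam V\leq a/8$. Let $x,x'\in B(\bar x,a/8)$ and $\lambda,\lambda'\in V$. By Lemma \ref{move}, $Y(x,\lambda)=Y(x'',\lambda')$ for some $x''$ with $|x''-x|\leq L|\lambda-\lambda'|$. Therefore
$$|Y(x,\lambda)-Y(x',\lambda')|\leq2\omega\left(4|x-x'|+4L|\lambda-\lambda'|\right).$$
So $Y$ is jointly $\alpha$-H\"older, and by \eqref{eq:gradx} the same is true of $\nabla_xPA_r$. If $\delta\in\Cc^{1,\alpha}$, then Lemma \ref{env} applies. The right side of \eqref{eq:gradl} is then $\alpha$-H\"older as well, because each $e_rf_i$ is locally Lipschitz.\qed\medskip

Part 3 contains the three stability conclusions of \cite{multi}, without the coderivative bound on $r$, without any condition on $P_rf_i$, and without \eqref{eq:old}. Part 2 settles regularity on the whole simplex.

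\begin{cor}
Let $\alpha\in[0,1]$, and let $\delta\in\Cc^{1,\alpha}$ vanish exactly at the vertices. Then $PA_r$ is $\Cc^{1,\alpha}$ on $\R^n\times\Lambda$ if and only if every $h_i$ is $\Cc^{1,\alpha}$ on $\R^n$. This holds whenever every $f_i$ is $\Cc^{1,\alpha}$ on $\R^n$.
\end{cor}
\textbf{Proof:} The equivalence follows from Theorem \ref{main}. Kirchheim and Kristensen \cite{kk} proved that the convex envelope of a $\Cc^{1,\alpha}$ function tending to $+\infty$ at infinity is again $\Cc^{1,\alpha}$. Their theorem applies to $f_i+\frac r2q$, since $r$ exceeds the threshold of $f_i$.\qed\medskip

If $h_i$ has a kink, then $\nabla_xPA_r$ cannot be continuous up to $\ve_i$. Lipschitz stability nevertheless survives in the mean. The gradients below exist almost everywhere, by convexity of $u_\lambda$.

\begin{thm}\textbf{[Stability in $L^p$]}\label{lp}
Let $(\bar x,\bar\lambda)\in\Omega$. There are a ball $B$ about $\bar x$, a neighborhood $V$ of $\bar\lambda$, and $C>0$ such that, for all distinct $\lambda,\lambda'\in V$ and all $1\leq p\leq\infty$,
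$$\|\nabla_xPA_r(\cdot,\lambda)-\nabla_xPA_r(\cdot,\lambda')\|_{L^p(B)}\leq\frac{C\,|\lambda-\lambda'|}{\left(\delta(\lambda)+|\lambda-\lambda'|\right)^{1-1/p}}.$$
In particular, $\lambda\mapsto\nabla_xPA_r(\cdot,\lambda)$ is Lipschitz from $V$ into $L^1(B)$, even when $\delta(\bar\lambda)=0$.
\end{thm}
\textbf{Proof:} Take $a_0,R,L,V$ from Lemma \ref{move}. By \eqref{eq:osc2},
\begin{equation}\label{eq:mass}
\Delta u_\lambda(B(\bar x,a_0/4))\leq C\quad\text{for all }\lambda\in V.
\end{equation}
Let $B=B(\bar x,a_0/8)$, $d=|\lambda-\lambda'|$, and $\rho=2Ld$, and shrink $V$ so that always $2\rho\leq a_0/8$. By Part 2 of Lemma \ref{move}, for almost every $x\in B$,
$$J(x):=|Y(x,\lambda)-Y(x,\lambda')|\leq\osc_{u_\lambda}(x,\rho).$$
Using \eqref{eq:osc1}, Fubini's theorem, and \eqref{eq:mass}, we find
$$\int_BJ\leq C\rho^{1-n}\int_B\Delta u_\lambda(B(x,2\rho))\,dx\leq C\rho\,\Delta u_\lambda(B(\bar x,a_0/4))\leq Cd.$$
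Moreover $J\leq2R$, and $J\leq2\rho/\mu_0(\lambda)$ if $\delta(\lambda)>0$. Hence $\|J\|_\infty\leq Cd/(\delta(\lambda)+d)$. The inequality $\|J\|_p\leq\|J\|_1^{1/p}\|J\|_\infty^{1-1/p}$ gives the desired bound for $J$. Passing to $\nabla_xPA_r$ by \eqref{eq:gradx} costs a bounded factor and an additional term $Cd$. That term is absorbed because $\delta(\lambda)+d$ is bounded above.\qed\medskip

Our last theorem concerns second derivatives in $(x,\lambda)$ near a vertex. The critical exponent turns out to be the number of functions. The hypothesis on $\delta$ is satisfied by $\sum_{i<j}\lambda_i\lambda_j$, and so by the original choice in \cite{proxave}.

\begin{thm}\textbf{[Second-order stability at a vertex]}\label{sob}
Fix $i$ and let $\bar x\in\intr\dom h_i$. Suppose that $\delta\in\Cc^{1+}$, that $\delta(\ve_i)=0$, and that $\delta(\lambda)\geq c(1-\lambda_i)$ near $\ve_i$ for some $c>0$.
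\begin{enumerate}
\item $PA_r$ is $W^{2,p}$ near $(\bar x,\ve_i)$ for every $1\leq p<m$.
\end{enumerate}
Suppose also that $P_rf_j$ is single-valued and locally Lipschitz for each $j\neq i$.
\begin{enumerate}
\setcounter{enumi}{1}
\item $PA_r$ is $W^{2,m}$ near $(\bar x,\ve_i)$ if and only if $h_i$ is $W^{2,L\log L}$ near $\bar x$.
\item For $m<p<\infty$, $PA_r$ is $W^{2,p}$ near $(\bar x,\ve_i)$ if and only if $h_i$ is $W^{2,p-m+1}$ near $\bar x$.
\end{enumerate}
\end{thm}
\textbf{Proof:} Assume that $i=1$. Put $g=u_{\ve_1}=\psi_1^*$, so that $h_1=r(g-\frac12q)$. Take $a_0,R,L,V$ from Lemma \ref{move} at $(\bar x,\ve_1)$, and define $N$ and $E$ for this $g$ by \eqref{eq:N}. Write $t=1-\lambda_1$ and
$$\Lambda_b:=\{\lambda\in\Lambda:t<b,\ \lambda_j>0\text{ for all }j\}.$$
We only use $b<1$ so small that $\Lambda_b\subset V$ and
$$ct\leq\mu_0(\lambda)\leq1-\mu_1(\lambda)\leq Ct\leq\tfrac12\quad\text{on }\Lambda_b.$$
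No constant below depends on $\lambda$. In the coordinates $\lambda_2,\ldots,\lambda_m$, every measurable $F\geq0$ satisfies
\begin{equation}\label{eq:polar}
\int_{\Lambda_b}F(t)\,d\lambda=\frac1{(m-2)!}\int_0^bF(t)\,t^{m-2}\,dt.
\end{equation}

\emph{Step 1: reduction to derivatives in $x$.} By Theorem \ref{main}, $PA_r$ is $\Cc^{1+}$ and $Y$ is locally Lipschitz on the open set $B(\bar x,a_0)\times\Lambda_b$. On this set $PA_r$ and $Y$ are bounded. By \eqref{eq:gradx} and \eqref{eq:gradl}, the full gradient of $PA_r$ is a bounded Lipschitz function of $(x,\lambda,Y)$.

Lemma \ref{move} gives $Y(x,\lambda')=Y(x',\lambda)$ with $|x'-x|\leq L|\lambda'-\lambda|$. Therefore $|D_\lambda Y|\leq C|D_xY|$ wherever $Y$ is differentiable. Since $D_xY=D^2u_\lambda$ and $D_x^2PA_r=s(\lambda)(D^2u_\lambda-I)$, the full Hessian satisfies
$$c\left(1+|D^2u_\lambda(x)|\right)\leq1+|D^2PA_r(x,\lambda)|\leq C\left(1+|D^2u_\lambda(x)|\right)$$
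almost everywhere. So $PA_r$ is $W^{2,p}$ near $(\bar x,\ve_1)$ if and only if
$$\mathcal I(a,b):=\int_{\Lambda_b}\int_{B(\bar x,a)}|D^2u_\lambda(x)|^p\,dx\,d\lambda$$
is finite for some $a,b>0$.

\emph{Step 2: Part 1.} Almost everywhere we have $|D^2u_\lambda|\leq\Delta u_\lambda$ by convexity, and $|D^2u_\lambda|\leq C/t$ by Proposition \ref{conj}. From \eqref{eq:mass} and \eqref{eq:polar},
$$\mathcal I(a_0/4,b)\leq C\int_0^bt^{1-p}\,t^{m-2}\,dt.$$
This is finite for $p<m$.

From now on assume the additional hypothesis, let $p\geq m$, and put $\sigma=p-m+1$. By Proposition \ref{maximal}, it suffices to prove that $\mathcal I(a,b)$ is finite for some $a,b$ if and only if $N^\sigma$ is integrable near $\bar x$.

\emph{Step 3: comparison of $\nabla u_\lambda$ with $\partial g$.} For $j\neq1$, including $j=0$, the gradient $\nabla\psi_j$ exists and is Lipschitz on bounded sets. Fix $\lambda\in\Lambda_b$ and let $G=\sum_{j\neq1}\mu_j\nabla\psi_j$. On $\{|y|\leq R\}$, both the norm and the Lipschitz constant of $G$ are at most $Ct$. Call $(x,y,z)$ a \emph{triple} if
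$$|y|\leq R,\qquad y\in\partial g(z),\qquad x=\mu_1z+G(y).$$
For a triple, $z\in\partial\psi_1(y)$. Hence $|z|\leq S$ by \eqref{eq:S}, and $y=\nabla u_\lambda(x)$ by \eqref{eq:sub}. Every $x\in B(\bar x,a_0)$ belongs to exactly one triple, whose last entry we denote by $Z(x)$. Every pair $z\in B(\bar x,a_0)$, $y\in\partial g(z)$ also belongs to a triple.

There is $K\geq1$, independent of $\lambda$, such that any two triples satisfy
\begin{equation}\label{eq:triple}
|x-z|\leq Kt,\qquad\frac1K|x-x'|\leq|z-z'|+t|y-y'|\leq K|x-x'|.
\end{equation}
The first two inequalities follow from the bounds on $G$ and $1-\mu_1$. For the last, Proposition \ref{conj} gives $t|y-y'|\leq C|x-x'|$, and then
$$\tfrac12|z-z'|\leq\mu_1|z-z'|\leq|x-x'|+Ct|y-y'|\leq C|x-x'|.$$

\emph{Step 4: sufficiency.} Let $N\in L^\sigma(B(\bar x,2a))$ with $a\leq\rho_0$, and take $b\leq a/(2K)$. For $M\geq M_0:=20R/a$, let $A_\lambda(M)$ be the set of $x\in B(\bar x,a/2)$ at which $\nabla u_\lambda$ is differentiable and $|D^2u_\lambda(x)|>2KM$. By \eqref{eq:triple} we have $|D^2u_\lambda|\leq K/t$ on this ball, so $A_\lambda(M)$ is empty unless $tM\leq1$.

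Suppose that $tM\leq1$. Let $x\in A_\lambda(M)$, with triple $(x,y,z)$. There are triples $(x',y',z')$, with $x'\neq x$ arbitrarily close to $x$, such that $|y'-y|>2KM|x'-x|$. Put $\rho=2K|x'-x|$. Then $z'\in B(z,\rho)$ by \eqref{eq:triple}, so $\osc_g(z,\rho)>M\rho$. Also $|z-\bar x|<a$. Thus $Z$ maps $A_\lambda(M)$ into $E(a,M)$.

Cover $E(a,M)$ by Lemma \ref{cover} with $\gamma=1$. By \eqref{eq:triple}, the points $x$ with $Z(x)\in B(z_k,5\rho_k)$ form a set of diameter at most
$$K(10\rho_k+10tM\rho_k)\leq20K\rho_k.$$
Consequently
$$|A_\lambda(M)|\leq C\sum_k\rho_k^n\leq C|E(2a,M/2)|.$$
By \eqref{eq:polar}, the weights with $t\leq1/M$ have measure at most $CM^{1-m}$. Integrating distribution functions, we obtain
\begin{align*}
\mathcal I(a/2,b)&\leq C+C\int_{M_0}^\infty M^{p-1}\int_{\Lambda_b}|A_\lambda(M)|\,d\lambda\,dM\\
&\leq C+C\int_{M_0}^\infty M^{p-m}|E(2a,M/2)|\,dM\\
&\leq C+C\int_{B(\bar x,2a)}N^\sigma<\infty.
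\end{align*}

\emph{Step 5: necessity.} Let $\mathcal I(2a,b)<\infty$. Decreasing first $a$ and then $b$, we may assume that
$$2a\leq\rho_0,\qquad1/b\geq20R/a,\qquad(K+48KR)b\leq a.$$
For $\lambda\in\Lambda_b$, apply Lemma \ref{cover} with $M=1/t$ and $\gamma=24K^2$, and complete each $z_k$ to a triple $(x_k,y_k,z_k)$. Put $B_k=B(x_k,24K\rho_k)$. Since $\rho_k\leq2Rt$ and $|x_k-z_k|\leq Kt$, these balls lie in $B(\bar x,2a)$. They are disjoint, because by \eqref{eq:triple} the map $Z$ sends them into the disjoint balls $B(z_k,\gamma\rho_k)$.

Any triple with $z\in B(z_k,\rho_k)$ satisfies $|y-y_k|\leq10\rho_k/t$, and hence $|x-x_k|<12K\rho_k$. It follows that
$$\osc_{u_\lambda}(x_k,12K\rho_k)\geq\osc_g(z_k,\rho_k)>\rho_k/t.$$
By \eqref{eq:osc1}, the mean of $\Delta u_\lambda$ over $B_k$ is at least $c/t$. Jensen's inequality gives $\int_{B_k}|D^2u_\lambda|^p\geq c\,t^{-p}\rho_k^n$. We sum over $k$ and use the fact that the balls $B(z_k,5\gamma\rho_k)$ cover $E(a,1/t)$:
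$$\int_{B(\bar x,2a)}|D^2u_\lambda|^p\geq c\,t^{-p}|E(a,1/t)|.$$
Finally, \eqref{eq:polar} and the substitution $M=1/t$ yield
$$\infty>\mathcal I(2a,b)\geq c\int_0^bt^{m-2-p}|E(a,1/t)|\,dt=c\int_{1/b}^\infty M^{\sigma-1}|E(a,M)|\,dM.$$
Hence $N\in L^\sigma(B(\bar x,a))$.\qed

\section{Examples}\label{example}
The examples below mark the limits of the three theorems. In all of them $n=1$ and $r=1$. Except in the first, $\delta(\lambda)=\sum_{i<j}\lambda_i\lambda_j$.\medskip

\emph{The regularity of $\delta$ is needed.} Let $f_i(x)=x$ for every $i$. Then
$$PA_r(x,\lambda)=x-\frac12+\frac1{2(1+\delta(\lambda))}.$$
So $PA_r$ is Lipschitz, or $\Cc^{1,\alpha}$, only if $\delta$ is.\medskip

\emph{Theorem \ref{main} stops at $\Cc^{1+}$.} Let $m=2$, let $f_1=0$, and let $f_2$ be the indicator of $[0,\infty)$. Then $\Psi_\lambda'(y)=(1-\mu_2)y+\mu_2\max\{y,0\}$, so
$$Y(x,\lambda)=\begin{cases}x,&x\geq0,\\x/(1-\mu_2),&x<0.\end{cases}$$
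Although $PA_r(\cdot,\ve_1)=0$, the function $PA_r(\cdot,\lambda)$ has no second derivative at $0$ when $0<\lambda_2<1$. Thus neither Part 2 nor Part 3 extends to $\Cc^2$.\medskip

\emph{Theorem \ref{lp} has the exact order for every $p$.} Let $f_i(x)=|x|$ for every $i$. Then $\psi_i'(y)=\sgn(y)\max\{|y|-1,0\}$ for $i\geq1$, and away from the vertices
\begin{equation}\label{eq:huber}
\nabla_xPA_r(x,\lambda)=\begin{cases}x/\mu_0(\lambda),&|x|\leq\mu_0(\lambda),\\\sgn x,&|x|>\mu_0(\lambda).\end{cases}
\end{equation}
Take $\lambda=(1-t)\ve_1+t\ve_2$ and $\lambda'=(1-t')\ve_1+t'\ve_2$ with $0<t<t'$ small, and write $\nu=\mu_0(\lambda)$ and $\nu'=\mu_0(\lambda')$. The graph of the absolute difference of the two gradients consists of two triangles of base $\nu'$ and height $(\nu'-\nu)/\nu'$. Its $L^p$ norm is therefore comparable to $(\nu'-\nu)(\nu')^{1/p-1}$. Here $\nu'-\nu$ is comparable to $|\lambda-\lambda'|$, and $\nu'$ is comparable to $\delta(\lambda)+|\lambda-\lambda'|$. This matches the upper bound.\medskip

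\emph{No interpolation reaches the exponent $m$.} For the same data, \eqref{eq:huber} gives $\int|D_x^2PA_r|^m\,dx=2\mu_0^{1-m}$. By \eqref{eq:polar}, $PA_r$ is not $W^{2,m}$ near $(0,\ve_1)$. In fact, no continuous function $F$ on $\R\times\Lambda$ with $F(x,\ve_1)=|x|$ is $W^{2,m}$ near that point.

To see this, move $(0,\ve_1)$ to the origin of $\R^m$, and suppose that $F\in W^{2,m}(Q)$ with $Q=(-a,a)\times\Lambda_b$. The functions $F_\epsilon(w)=F(\epsilon w)/\epsilon$ satisfy
$$\|D^2F_\epsilon\|_{L^m(Q)}=\|D^2F\|_{L^m(\epsilon Q)}\to0\quad\text{as }\epsilon\downarrow0.$$
By the Poincar\'e inequality and the embedding $W^{2,m}(Q)\subset C(\overline Q)$, the uniform distance on $\overline Q$ from $F_\epsilon$ to the affine functions tends to zero. This is impossible, since $F_\epsilon(x,\ve_1)=|x|$ for every $\epsilon$. So no other way of averaging can improve the range $p<m$ in Theorem \ref{sob}.\medskip

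\emph{The additional hypothesis in Theorem \ref{sob} cannot be deleted.} Let $m=2$ and
$$f_1(x)=\begin{cases}\frac34|x|^{4/3}-\frac12x^2,&|x|\leq1,\\\infty,&|x|>1,\end{cases}\qquad f_2(x)=\tfrac13|x|^3-\tfrac12x^2.$$
Both functions are bounded below. On $[-1,1]$ we have $\psi_1'(y)=y^3$ and $\psi_2'(y)=\sgn(y)|y|^{1/2}$, so $P_rf_2$ is not Lipschitz near $0$. The map $\Psi_\lambda'$ is an absolutely continuous increasing bijection of $[-1,1]$. For small $t=\lambda_2$ it satisfies $\Psi_\lambda''(y)\geq c(y^2+t|y|^{-1/2})$ when $0<|y|<1$. With $p=5/2$, the substitution $x=\Psi_\lambda'(y)$ gives
\begin{align*}
\int_0^b\int_{-1}^1|u_\lambda''|^{5/2}\,dx\,dt&\leq C\int_{-1}^1\int_0^\infty\left(y^2+t|y|^{-1/2}\right)^{-3/2}dt\,dy\\
&=2C\int_{-1}^1|y|^{-1/2}\,dy<\infty.
\end{align*}
Step 1 of the proof of Theorem \ref{sob} does not use the additional hypothesis, so $PA_r$ is $W^{2,5/2}$ near $(0,\ve_1)$. However, $h_1=f_1$ has second derivative $\frac13|x|^{-2/3}-1$, which is not in $L^{3/2}$ near $0$.

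\section{Conclusion}
Away from the vertices, prox-boundedness of the data is enough for stability of the NC-proximal average, and the average is jointly $\Cc^{1+}$ whenever $\delta$ is. At a vertex, its joint $\Cc^{1,\alpha}$ regularity is exactly that of one proximal hull. If that hull is only locally finite, the gradient remains Lipschitz in the weight for the $L^1$ norm, and second derivatives are integrable to every power below $m$. From the exponent $m$ onward our characterization assumes locally Lipschitz proximal mappings for the other functions. The last example shows that without this assumption the answer depends on those functions too, and we have not determined it.

\end{document}
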